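# Full utilization without congestion in open processing networks: Infinite virtual buffers, clipped maximum pressure policies and the inventory cost of the fluid optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider processing networks in which some activities draw on an unlimited supply of items, and ask when such a network can run exactly at its fluid optimum while its queues stay stable. We give a necessary and sufficient condition for open networks with exponential processing times, bounded outputs and preemption. The networks may include routing, assembly, random yields and activities that hold several resources. When the condition holds, a maximum pressure policy with shifted and clipped queue lengths attains the optimum. When it fails, the least inventory needed to come within $\varepsilon$ of the best stable reward is of order $\log(1/\varepsilon)$ or $\varepsilon^{-1/d}$. The integer $d$ is found by linear programming, and every positive value occurs. Inventory is measured in $L^\kappa$, $\kappa\ge1$, and the order $\varepsilon^{-1/d}$ requires $\kappa\ge d-3$, a threshold which we show is sharp.

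We also treat multiclass queueing networks with a strictly positive fluid plan and general processing times of finite positive variance. If every bottleneck owns an infinite virtual buffer, then the bottlenecks can work without idling, with finite long run average queues, if and only if their rows in the workload matrix are linearly independent. The stabilizing policy is local and non-preemptive.

**Keywords:** Queueing, processing networks, infinite virtual buffers, maximum pressure policies, stability, full utilization, push-pull networks, safety stocks.

## 1 Introduction

The production plan of a large system is often obtained from a linear program. Its solution says which activities to use, and it usually loads several resources to their full capacity. Queueing theory warns that such a plan cannot be carried out as written, since a queue whose server is fully loaded by random arrivals grows without bound. A plant, however, controls the release of its own raw material, and a machine that has run out of work may be able to start a new item. Can the plan then be met exactly, with stable queues? If not, how much inventory does it take to come close?

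Weiss [24], and subsequently Nazarathy and Weiss [19], model unlimited supplies as infinite virtual buffers in the processing networks of Harrison [10]. In their fluid approach to finite horizon control, each interval of the optimal fluid solution gives such a network, typically with utilization $\rho=1$. It is controlled by the maximum pressure policy of Dai and Lin [6], which guarantees $Q(t)/t\to0$. This guarantee allows the queues to grow indefinitely.

Sometimes much more is possible. In the two machine push-pull network both machines can work all the time while the queues are positive recurrent [13, 14, 20]. Guo, Lefeber, Nazarathy, Weiss and Zhang [7] posed the general problem of combining full utilization with stable queues. They solved it for three families of networks, under restrictions on the parameters, by arguments specific to each model and policy. In the other direction, Nazarathy, Rojas-Nandayapa and Salisbury [18] gave a rank condition under which no stable policy exists when processing times are exponential. They conjectured that their negative results hold for general processing times. We know of no earlier sufficient condition that covers general networks.

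There is also a literature on approaching the optimum. Huang and Neely [11] come within $\varepsilon$ of it, in a class of processing networks, with inventory $O(1/\varepsilon)$. Neely [21] obtains a logarithmic trade-off in data networks. For a single queue with a controlled rate, the orders $\log(1/\varepsilon)$, $\varepsilon^{-1/2}$ and $1/\varepsilon$ are known, the square root being caused by curvature of the objective; see Berry and Gallager [2] and Qu and Varma [23].

We prove three results. The first two concern open networks with exponential processing times, bounded outputs and preemption.

- **Stability (Theorem 4.4).** A given set of allocations admits a stable policy if and only if it contains a *viable* subset. Viable means that every direction in which the queues fluctuate is one in which they can be steered, and that the allocations can be started from an empty system. One form of policy works for all viable sets.
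- **Inventory (Theorem 5.1).** After discarding allocations that no stable policy can use in the long run, the least $L^\kappa$ inventory needed to come within $\varepsilon$ of the fluid optimum is bounded, of order $\log(1/\varepsilon)$, or of order $\varepsilon^{-1/d}$. Here $d$ is an integer which we call the depth. The last order holds when $\kappa\ge d-3$, and so for mean inventory when $d\le4$. For smaller $\kappa$ we obtain only upper and lower power bounds, and we show that the exponent $1/d$ can fail.
- **Multiclass queueing networks (Theorem 6.2).** Suppose the fluid plan is strictly positive, each bottleneck owns an infinite virtual buffer, and processing times have finite positive variance. Then full utilization with finite long run average queues is possible if and only if the bottleneck rows of the workload matrix are linearly independent. For exponential times, the least mean inventory is of order $1/\sigma$ when the smallest singular value $\sigma$ of these rows is small.

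Under its assumptions, the third result answers the problem of [7], with stability understood as finite average queue length, and proves the conjecture of [18].

Several of our tools have a history. Safety stocks were used to track fluid solutions by Maglaras [15]. Shifted queue lengths in the pressure are due to Huang and Neely [11], and nonlinear weights were used by Meyn [16] and by Kanoria and Qian [12]. What we add is clipping, which lets the network recover from empty buffers without idling or leaving the optimal allocations. The martingale obstruction to stability appears in [9, 18], and linear algebraic stability criteria are known for matching models [5, 22]. Our two reductions adapt facial reduction [3] and the siphons of Petri nets [17]. A related separation of time scales occurs in the termination analysis of probabilistic vector addition systems [1].

Section 2 presents two examples. Section 3 defines the model, viability and depth. Section 4 gives the policy and the stability theorem, and Section 5 the classification of inventory. Section 6 treats general processing times and multiclass queueing networks.

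## 2 Examples

**A ring of push-pull machines.** There are $n\ge2$ machines, numbered modulo $n$. Machine $i$ can push a new item into buffer $i$ at rate $\lambda_i$, or pull an item out of buffer $i-1$ at rate $\mu_{i-1}$. No machine may idle. An item of stream $i$ needs mean work $1/\lambda_i$ from machine $i$ and $1/\mu_i$ from machine $i+1$. The matrix $\Gamma$ of these workloads has
$$\det\Gamma=\prod_i\lambda_i^{-1}-(-1)^n\prod_i\mu_i^{-1}.$$
Suppose $\Gamma\alpha=\mathbf 1$ has a positive solution. By Theorem 6.2 the ring can be stabilized exactly when $\det\Gamma\neq0$.

The policy uses a small $\theta$, a large $W$, and the weights $\hat Q_k=\min(Q_k-W,\theta W)$. When machine $i$ becomes free it pulls if
$$Q_{i-1}>0\quad\text{and}\quad \mu_{i-1}\hat Q_{i-1}+\lambda_i\hat Q_i>0,$$
and otherwise it pushes. Because of the clipping, an empty buffer carries more weight than a full one, however full that may be.

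In the critical case $\lambda_i=\mu_i$, the odd rings are therefore stabilizable and the even rings are not. The even case with exponential times is in [18]. The odd case was expected there to follow from pull priority, a different policy which we do not analyze.

**An assembly cell.** One machine makes parts of types $1,\dots,d$. Each type has a left and a right version, kept in separate buffers. All of the following activities have rate 1.

- Operation $n<d$ makes one part of type $n+1$, whose version is chosen by the controller. It also makes a by-product of type $n$, whose version is decided by a fair coin.
- Operation $d$ makes two parts of type $d$, with versions decided by independent fair coins.
- Assembly $n$ removes a left and a right part of type $n$ and earns one unit.
- Scrapping removes any one part.

The fluid optimum earns $1/2$ per unit time and scraps nothing. Let $X_n$ be the number of left parts minus the number of right parts of type $n$. Operation $d$ makes $X_d$ a random walk. Operation $d-1$ can correct it at no loss, but disturbs $X_{d-1}$, and so on down to $X_1$, which can be corrected only by scrapping. With inventory $W$, each level should be needed about $1/W$ times as often as the one above it. This suggests a loss of order $W^{-d}$. Section 5 shows in what sense this is optimal, and finds the same structure in every open network.

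## 3 Preliminaries

We write $|x|$ for the Euclidean norm and $'$ for transpose. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the network and on the moment order $\kappa$, but not on $W$ or $\varepsilon$.

### 3.1 Processing networks with infinite virtual buffers

There are $K$ standard buffers, with levels $Q(t)\in\mathbb Z_+^K$ and $Q(0)=0$. Items taken from infinite virtual buffers are not recorded, and we impose no nominal flow rates on these buffers.

There are finitely many activities. Activity $j$ needs a vector $b_j\in\mathbb Z_+^K$ of items, possibly $0$. After an exponential time of rate $\mu_j$ it replaces them by an independent random vector $\phi_j\in\mathbb Z_+^K$ of finite support. It *draws from* buffer $k$ if $b_{kj}>0$, and *feeds* $k$ if $P(\phi_{kj}>0)>0$. Its *jumps* are the possible values of $\xi_j=\phi_j-b_j$. Its *drift* is $v_j=\mu_jE\xi_j$, which is minus a column of the usual input output matrix.

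An *allocation* $a$ is a set of activities that may run together. It draws from and feeds the buffers that its activities do, it has their jumps, and its drift is $v(a)=\sum_{j\in a}v_j$. It is *available* at $x$ if $x\ge\sum_{j\in a}b_j$.

The family $\mathcal A$ of allocations is arbitrary. In particular, an activity may hold several resources, and an exogenous arrival stream is an activity that belongs to every allocation. A family has *product form* if each machine $i$ has its own list of activities, and the allocations are all the choices of one activity per machine. Idling, where allowed, is an activity with $b_j=\phi_j=0$.

**Definition 3.1** *The network is open if the buffers can be numbered so that each activity, with positive probability, sends items only to buffers numbered higher than all those it draws from.*

This covers feed-forward networks with assembly and disassembly, with or without random rework. It also covers multiclass queueing networks whose routing matrix has spectral radius less than 1: number the buffers by decreasing distance from the exit.

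A policy chooses, without anticipation, a probability vector $u(t)$ on the available allocations. We call $u(t)$ a *mixture*. Activity $j$ then completes at rate $\mu_j\sum_{a\ni j}u_a(t)$. Thus processor splitting and preemption are allowed, and preempted items return to their buffers. Put
$$\mathcal L_af(x)=\sum_{j\in a}\mu_jE[f(x+\xi_j)-f(x)],\qquad \pi_t(x,a)=\frac1tE\int_0^t1\{Q(s)=x\}\,u_a(s)\,ds .$$
The policy is *stable* if $\{\pi_t:t\ge1\}$ is tight. We then call each limit point $\pi$, as $t\to\infty$, a *steady state*. Every steady state satisfies
$$\sum_{x,a}\pi(x,a)\,\mathcal L_af(x)=0\tag{3.1}$$
for all $f$ whose increments under jumps are bounded. For bounded $f$ this follows from Dynkin's formula. The general case follows by truncating $f$ and using dominated convergence.

### 3.2 Viable sets of allocations

For $\mathcal B\subseteq\mathcal A$, let $\operatorname{span}\mathcal B$ be the linear span of its jumps. Let $\operatorname{cone}\mathcal B$ be the convex cone generated by its drifts, and let $\operatorname{lin}\mathcal B$ be the largest subspace contained in that cone. Then
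$$\operatorname{lin}\mathcal B\subseteq\operatorname{cone}\mathcal B\subseteq\operatorname{span}\mathcal B .$$

**Definition 3.2** *A set $\mathcal B$ is*

- *balanced if some mixture of its allocations has drift $0$;*
- *controllable if $\operatorname{cone}\mathcal B=\operatorname{span}\mathcal B$;*
- *self-starting if its allocations can be listed so that each draws only from buffers fed by earlier ones;*
- *viable if it is non-empty, controllable and self-starting.*

We use two reductions. The set $\Phi(\mathcal B)$ consists of those $a\in\mathcal B$ all of whose jumps lie in $\operatorname{lin}\mathcal B$. The set $\Psi(\mathcal B)$ is the largest self-starting subset of $\mathcal B$. It is found by extending a list for as long as possible.

**Lemma 3.3**

*(i) A non-empty controllable set is balanced. If $\mathcal B$ is balanced, there is $\delta_0>0$ such that every $v\in\operatorname{lin}\mathcal B$ with $|v|\le\delta_0$ is the drift of a mixture from $\mathcal B$.*

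*(ii) Applying $\Phi$ and $\Psi$ alternately leads, in finitely many steps, to the largest viable subset of $\mathcal B$, or to the empty set if there is none. We call the result the core of $\mathcal B$.*

*(iii) If the network is open, there is a vector $w\ge0$, orthogonal to the jumps of $\Psi(\mathcal B)$, such that $f(x)=e^{-w'x}$ satisfies $\mathcal L_af\ge f$ for all $a\in\mathcal B\setminus\Psi(\mathcal B)$.*

**Proof.** (i) In a controllable set $-v(a)$ is a non-negative combination of drifts, which gives a mixture with drift $0$. For the second claim, write the vectors of a basis of $\operatorname{lin}\mathcal B$, and their negatives, as non-negative combinations of drifts. This represents $v$ with total weight at most $C|v|$. Give the remaining weight to a mixture with drift $0$.

(ii) Both reductions retain every viable subset. For $\Phi$ the reason is that the span of a controllable subset is a subspace of $\operatorname{cone}\mathcal B$. A set fixed by $\Phi$ is controllable, and a set fixed by $\Psi$ is self-starting.

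(iii) Let $S$ be the set of buffers not fed by $\Psi(\mathcal B)$. Allocations in $\Psi(\mathcal B)$ neither feed nor draw from $S$. Every other allocation of $\mathcal B$ draws from $S$. Number the buffers as in Definition 3.1, and let $m$ bound the number of items in any output. Put $w_k=\lambda(1+m)^{K-k}$ for $k\in S$, and $w_k=0$ otherwise. An activity that draws from $S$ then has a jump with $w'\xi\le-\lambda$. Hence $\mathcal L_af\ge(ce^\lambda-C)f$ for $a\in\mathcal B\setminus\Psi(\mathcal B)$, with $c,C$ independent of $\lambda$. Take $\lambda$ large. ∎

### 3.3 The fluid problem and its depth

Allocation $a$ earns reward at rate $r(a)$. We assume in this subsection that $\mathcal A$ is viable. For an open network with a stable policy this loses nothing: by Theorem 4.4 steady states use only the core, so we may replace $\mathcal A$ by its core. The fluid problem is
$$r^*=\max\Big\{\sum_au_ar(a):\ \sum_au_av(a)=0,\ \sum_au_a=1,\ u\ge0\Big\}.\tag{3.2}$$
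Let $\mathcal A_1$ be the set of allocations used by some optimal solution. By strict complementary slackness there is a vector $p$ such that $r^*-r(a)-p'v(a)$ is zero on $\mathcal A_1$ and positive elsewhere. Applying (3.1) to $p'x$, we find that every steady state satisfies
$$c\,\pi(a\notin\mathcal A_1)\le r^*-\pi(r)\le C\,\pi(a\notin\mathcal A_1).\tag{3.3}$$

**Definition 3.4** *Put $\mathcal A_0=\mathcal A$ and $\mathcal A_{n+1}=\Phi(\mathcal A_n)$ for $n\ge1$. Put $V_n=\operatorname{lin}\mathcal A_n$ for $n\ge0$. The depth of the problem is*
$$d=\sup\{n:\mathcal A_n\text{ is balanced}\}\in\{1,2,\dots,\infty\}.$$

The spaces $V_n$ decrease, and the jumps of $\mathcal A_{n+1}$ lie in $V_n$. The depth is infinite exactly when $\mathcal A_1$ has a non-empty controllable subset. Both the depth and the core are computed by finitely many linear programs.

## 4 Clipped maximum pressure policies and stability

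### 4.1 The policy

Fix a viable set $\mathcal B$ and put $V=\operatorname{span}\mathcal B$. Under a policy that uses only $\mathcal B$, the state stays in $V$. Buffers which $\mathcal B$ does not feed stay empty, and we drop them. If no buffers remain there is nothing to prove.

In this subsection we number the buffers in the order in which they are first fed along a self-starting list. Let $a_k$ be the first allocation that feeds $k$. It draws only from buffers $l<k$, so
$$v(a_k)_k>0,\qquad v(a_k)_l\ge0\quad(l>k).\tag{4.1}$$
It also has a jump $\xi^k$ with the same sign pattern. For large $t$, the vector $\sum_kt^{K-k}\xi^k$ is strictly positive. We can therefore fix $z\in V$ with all $z_k\ge1$. When $V=\mathbb R^K$ we take $z=\mathbf 1$. Put
$$\underline v=\min_kv(a_k)_k,\qquad \overline v=\max_k\sum_l|v(a_k)_l|,\qquad \Lambda=2\overline v/\underline v,\qquad\theta=\tfrac12\Lambda^{-K},$$
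and define the clipped weights
$$g_k(q)=\min(q_k-z_k,\theta).$$
The map $g$ is 1-Lipschitz, and it is bounded on $\mathbb R_+^K$.

Let $D=\max_k\sum_jb_{kj}$. An activity or allocation is *eligible* if every buffer it draws from holds at least $D$ items. Eligible allocations are available. The first allocation of a self-starting list is always eligible.

**Definition 4.1 (Clipped Maximum Pressure Policy)** *Given $W\ge4D$, in state $x$ use an eligible $a\in\mathcal B$ that maximizes the pressure $-g(x/W)'v(a)$.*

If $\mathcal B$ has product form, the maximization separates by machines. Each machine then looks only at the buffers it draws from or feeds.

The next lemma takes the place of the extreme allocation available assumption of [6].

**Lemma 4.2** *Let $\delta=\theta\min(\underline v,\delta_0/K)$, with $\delta_0$ as in Lemma 3.3(i). For every $q\in V\cap\mathbb R_+^K$ there is $a\in\mathcal B$ which draws only from buffers with $q_k\ge1/2$ and satisfies*
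$$g(q)'v(a)\le-\delta\min(|q-z|,1).$$

**Proof.** Put $\theta_k=\theta\Lambda^k$, so that $\theta=\theta_0<\dots<\theta_K=1/2$.

Suppose first that $q_k-z_k\le-\theta_k$ for some $k$, and take the least such $k$. For $l<k$ we have $q_l\ge1/2$ and $|g_l(q)|\le\theta_{k-1}$. For $l>k$ we have $g_l(q)v(a_k)_l\le\theta v(a_k)_l$, by (4.1). Hence
$$g(q)'v(a_k)\le-\underline v\,\theta_k+\overline v\,\theta_{k-1}=-\underline v\,\theta_k/2\le-\underline v\,\theta ,$$
and $a_k$ has the required properties.

Otherwise all $q_k\ge1/2$. Put $y=q-z\in V$; we may assume $y\ne0$. Some mixture has drift $-\delta_0y/|y|$, so some $a\in\mathcal B$ has $g(q)'v(a)\le-\delta_0\,g(q)'y/|y|$. Each term $y_k\min(y_k,\theta)$ of $g(q)'y$ is non-negative. The term with the largest $|y_k|$ is at least $(\theta/K)|y|\min(|y|,1)$. ∎

### 4.2 Stability

Our Lyapunov function is
$$h(x)=W\sum_k\int_{z_k}^{x_k/W}\min(s-z_k,\theta)\,ds .$$
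It is convex and non-negative, with gradient $g(x/W)$. On the orthant,
$$|x|\le C(W+h(x)),\qquad h(x)\le\tfrac12W|x/W-z|^2,\tag{4.2}$$
and the second bound is an equality when $|x/W-z|\le\theta$. The following is a standard exponential drift estimate, in the manner of Hajek [8].

**Lemma 4.3** *Consider a stationary policy using $\mathcal B$, with drift $\bar v(x)$ in state $x$. Suppose $g(x/W)'\bar v(x)$ is always non-positive, and is at most $-\gamma$ when $|x/W-z|>\rho$, where $0<\gamma\le1$. There is a constant $C_0$, independent of $\gamma$ and $\rho$, such that for $W\ge2C_0/\gamma$ and $\lambda=\gamma/(4C_0)$,*
$$\sup_tEe^{\lambda h(Q(t))}<\infty,\qquad\limsup_{t\to\infty}Ee^{\lambda h(Q(t))}\le4e^{\lambda\rho^2W/2}.$$

**Proof.** Let $\mathcal L$ be the generator under the policy. The increments of $h$ are bounded uniformly in $W$, and its gradient is $1/W$-Lipschitz. So for some $C_0\ge1$ and all $0<\lambda\le1$,
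$$\mathcal Le^{\lambda h}(x)\le\lambda e^{\lambda h(x)}\big[g(x/W)'\bar v(x)+C_0/W+C_0\lambda\big].$$
The bracket is at most $-\gamma/4$ when $|x/W-z|>\rho$. Elsewhere it is at most $3\gamma/4$, and $h\le\rho^2W/2$. Thus
$$\mathcal Le^{\lambda h}\le\tfrac14\lambda\gamma\big(4e^{\lambda\rho^2W/2}-e^{\lambda h}\big).$$
Jump rates and sizes are bounded, so Dynkin's formula applies. Solving the resulting differential inequality gives both claims. ∎

**Theorem 4.4**

*(i) If $\mathcal B$ is viable and $W$ is large enough, then under the clipped maximum pressure policy $\sup_tEe^{c|Q(t)|}<\infty$ for some $c>0$.*

*(ii) In an open network, the set of allocations that have positive probability in a steady state is viable.*

*Consequently an open network has a stable policy using only a given set of allocations if and only if the core of that set is non-empty.*

**Proof.** (i) The allocation which Lemma 4.2 supplies for $q=x/W$ is eligible, and the policy does at least as well. Apply Lemma 4.3 with $\rho=1$ and $\gamma=\min(\delta,1)$, and then (4.2).

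(ii) Let $\mathcal B$ be the set in question. Suppose it is not controllable. By separation there is a non-zero $p\in\operatorname{span}\mathcal B$ with $p'v(a)\ge0$ for all $a\in\mathcal B$. Take $f(x)=\log(1+e^{p'x})$, which is an increasing, strictly convex, Lipschitz function of $p'x$. Then $\mathcal L_af\ge0$ for all $a\in\mathcal B$. The inequality is strict at every state if $a$ has a jump not orthogonal to $p$, and some $a\in\mathcal B$ does. This contradicts (3.1).

Suppose $\mathcal B$ is not self-starting. The bounded function $f$ of Lemma 3.3(iii) has $\mathcal L_af=0$ on $\Psi(\mathcal B)$ and $\mathcal L_af>0$ on the rest of $\mathcal B$. This again contradicts (3.1). ∎

## 5 The inventory needed to approach the fluid optimum

Fix $\kappa\ge1$. The *reward* and the *inventory* of a policy are
$$\liminf_{t\to\infty}\pi_t(r)\qquad\text{and}\qquad\limsup_{t\to\infty}\pi_t(|x|^\kappa)^{1/\kappa}.$$
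Let $I_\kappa(\varepsilon)$ be the infimum of the inventory over all policies with reward at least $r^*-\varepsilon$. We write $\asymp$ for equality up to constant factors as $\varepsilon\downarrow0$.

**Theorem 5.1** *Consider an open network as in Section 3.1, with $\mathcal A$ viable. Exactly one of the following cases holds.*

*(i) The core of $\mathcal A_1$ is non-empty. Then $I_\kappa(0)<\infty$, and clipped maximum pressure on that core, with $W$ large, earns $r^*$.*

*(ii) The core of $\mathcal A_1$ is empty and $d=\infty$. Then $I_\kappa(\varepsilon)\asymp\log(1/\varepsilon)$.*

*(iii) $d<\infty$. Then*
$$I_\kappa(\varepsilon)\asymp\varepsilon^{-1/d}\qquad\text{if }\kappa\ge d-3 .$$
*For every $\kappa\ge1$ there is $\beta>0$ such that $c\,\varepsilon^{-\beta}\le I_\kappa(\varepsilon)\le C\varepsilon^{-1/d}$ for small $\varepsilon$.*

*In cases (ii) and (iii) no stable policy earns $r^*$.*

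A viable subset of $\mathcal A_1$ survives every application of $\Phi$, so the cases are exclusive. Part (i) and the last sentence follow from Theorem 4.4 and (3.3). We prove the remaining upper bounds in Section 5.1 and the lower bounds in Section 5.2.

**Note** In case (i), with $p$ as in Section 3.3, the expected reward over $(0,t)$ is exactly $r^*t-p'EQ(t)$. It is therefore within a constant of $r^*t$ over every finite horizon.

### 5.1 Upper bounds

If $d<\infty$, let $n=d$. If $d=\infty$, choose $n\ge1$ with $\mathcal A_{n+1}=\mathcal A_n$. Choose one $\delta_0$ that serves in Lemma 3.3(i) for all of $\mathcal A_0,\dots,\mathcal A_n$. Take $z,\theta,\delta,g,h$ from Section 4, with $\mathcal B=\mathcal A$.

Decompose $y=x-Wz\in V_0$ orthogonally as
$$y=y_1+\dots+y_{n+1},\qquad y_l\in V_{l-1}\cap V_l^\perp\ \ (l\le n),\qquad y_{n+1}\in V_n .$$
Call $x$ *central* if $|y|\le\theta W$. In central states all allocations are eligible. Put $\rho_0=\theta/(2\sqrt{n+1})$, and call the index $l$ *high* if $|y_l|>\rho_0W$. Let $l^*$ be the least high index, with $l^*=n+1$ if there is none.

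The policy is as follows. In a central state, use a mixture from $\mathcal A_{l^*-1}$ with drift
$$\bar v(x)=-\frac{\delta_0}{n+1}\sum_{l\text{ high}}\frac{y_l}{|y_l|}.$$
Such a mixture exists because $\bar v(x)\in V_{l^*-1}$. In all other states use clipped maximum pressure on $\mathcal A$.

In central states $g(x/W)=y/W$, and some index is high whenever $|y|>\theta W/2$. Together with Lemma 4.2, this shows that Lemma 4.3 applies with $\rho=\theta/2$ and with $\gamma$ independent of $W$. By (4.2), the inventory is at most $CW$. By convexity, $h\ge\theta^2W/2$ outside the central region. Hence every steady state has
$$\pi(\text{not central})\le Ce^{-cW}.\tag{5.1}$$

Put $P_l=\pi(\text{central},\ l^*\le l)$. For $l\le n$ consider $f_l(x)=(W^2+|y_l|^2)^{1/2}$, which is 1-Lipschitz and has Hessian of norm at most $1/W$. Expand $\mathcal Lf_l$ in a central state.

- The first order term is at most $-c$ if $l$ is high, and is zero otherwise.
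- The remainder is at most $C/W$. It vanishes if $l^*>l+1$, since the jumps then lie in $V_l$ and do not change $y_l$.

So (3.1) and (5.1) give
$$\pi(\text{central},\ l\text{ high})\le(C/W)P_{l+1}+Ce^{-cW}.$$
Summing over the indices up to $l$, and using that $P_l$ increases with $l$,
$$P_l\le(C/W)P_{l+1}+Ce^{-cW},\qquad 1\le l\le n.\tag{5.2}$$
Since $P_{n+1}\le1$, we get $P_1\le CW^{-n}$. Allocations outside $\mathcal A_1$ are used only when $l^*=1$ or the state is not central. By (3.3), when $d<\infty$ the reward is at least $r^*-CW^{-d}$.

When $d=\infty$, the jumps of $\mathcal A_n$ lie in $V_n$. The remainders above then also vanish when $l^*=n+1$. So the last inequality of (5.2) improves to $P_n\le(C/W)P_n+Ce^{-cW}$. For large $W$ this gives $P_1\le P_n\le Ce^{-cW}$, and the reward is at least $r^*-Ce^{-cW}$.

Taking $W=C\varepsilon^{-1/d}$ in the first case and $W=C\log(1/\varepsilon)$ in the second proves the upper bounds. ∎

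### 5.2 Lower bounds

Let $W\ge1$ exceed the length of every jump. For bounded $F$ on $\mathbb Z_+^K$, let $\|F\|$ be its supremum norm, and let $[F]$ be the supremum of its absolute increments under jumps.

We call $F$ a *certificate* for $\mathcal B$ if, for all $a\in\mathcal B$ and all $x$ at which $a$ is available,
$$\mathcal L_aF(x)\ge1\quad\text{when }|x|\le W,\qquad\mathcal L_aF(x)\ge-C_1(|x|/W)^\kappa\quad\text{when }|x|>W.\tag{5.3}$$
In all our constructions $C_1$ is independent of $W$.

Consider a policy with finite inventory $I$ and reward at least $r^*-\varepsilon$. It is stable, and by Fatou's lemma its steady states have $\pi(|x|^\kappa)\le I^\kappa$. If $F$ is a certificate for $\mathcal A_1$, then (3.1) gives
$$0\ge1-(1+C_1)(I/W)^\kappa-(1+C[F])\,\pi(a\notin\mathcal A_1).$$
Choose $W=C(1+I)$ so that the middle term is at most $1/2$. By (3.3),
$$\varepsilon\ge c/(1+[F]).\tag{5.4}$$
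It remains to find a certificate with small increments. We build it backwards along the reductions.

Fix a smooth, bounded, non-decreasing $G:\mathbb R\to\mathbb R$, with bounded first and second derivatives, such that $G(s)=s$ on $[-1,1]$.

**Lemma 5.2**

*(i) If $\mathcal B$ is not balanced, it has a certificate with $[F]\le C$ and $\|F\|\le CW$.*

*(ii) There is a constant $C_2\ge1$ with the following property. If $F$ is a certificate for $\Phi(\mathcal B)$ and*
$$N\ge C_2\big(W+W[F]+\|F\|/W\big),$$
*then $\mathcal B$ has a certificate $\tilde F$ with*
$$[\tilde F]\le CN,\qquad\|\tilde F\|\le CNW(N/W)^{1/(\kappa+1)}.$$

*(iii) If $F$ is a certificate for $\Psi(\mathcal B)$, then $\mathcal B$ has a certificate $\tilde F$ with $\|\tilde F\|\le e^{CW}(1+\|F\|)$.*

**Proof.** (i) By separation there is $p\neq0$ with $p'v(a)\ge1$ on $\mathcal B$. Put $L=2|p|W$ and $F(x)=L\,G(p'x/L)$. For $|x|\le W$ we have $\mathcal L_aF=p'v(a)\ge1$. Everywhere $\mathcal L_aF\ge-C$.

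(ii) Let $\Pi$ be the orthogonal projection onto $(\operatorname{lin}\mathcal B)^\perp$. The polyhedral cone $\Pi(\operatorname{cone}\mathcal B)$ contains no line. Hence there is $p$ in the range of $\Pi$ with $p'v(a)\ge2|\Pi v(a)|$ for all $a\in\mathcal B$. Put
$$\psi(x)=p'x+(W^2+|\Pi x|^2)^{1/2}.$$
The square root is convex and 1-Lipschitz. On $|\Pi x|\le4W$ its Hessian is at least $(c/W)\Pi$. Every $a\in\mathcal B\setminus\Phi(\mathcal B)$ has a jump with $\Pi\xi\ne0$, so for these $a$
$$\mathcal L_a\psi(x)\ge|\Pi v(a)|+(c/W)\,1\{|\Pi x|\le3W\}.\tag{5.5}$$

Let $\chi(x)=\chi_0(\Pi x/W)$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to 1 on the unit ball and to 0 outside the ball of radius 2. We have
$$\mathcal L_a(\chi F)(x)=F(x)\,\mathcal L_a\chi(x)+\sum_{j\in a}\mu_jE\big[\chi(x+\xi_j)\big(F(x+\xi_j)-F(x)\big)\big].$$
This vanishes when $|\Pi x|>3W$. Elsewhere its absolute value is at most
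$$C\|F\|\big(|\Pi v(a)|/W+1/W^2\big)+C[F].$$
Comparing with (5.5), we see that for $C_2$ large enough
$$N\mathcal L_a\psi+\mathcal L_a(\chi F)\ge1\{|\Pi x|\le3W\},\qquad a\in\mathcal B\setminus\Phi(\mathcal B).\tag{5.6}$$

We now make $\psi$ bounded. Put $R=3W(N/W)^{1/(\kappa+1)}\ge3W$. Take $L=CR$ so that $|\psi|\le L$ on $|\Pi x|\le2R$, and define
$$\tilde F=NL\,G(\psi/L)+\chi F .$$
Then $[\tilde F]\le CN+[F]+C\|F\|/W\le CN$ and $\|\tilde F\|\le CNR+\|F\|\le CNR$, as claimed. We check (5.3) in three cases.

- Let $a\in\Phi(\mathcal B)$. Its jumps change neither $\psi$ nor $\chi$, so $\mathcal L_a\tilde F=\chi\,\mathcal L_aF$. Since $\chi=1$ on $|x|\le W$, (5.3) is inherited from $F$.
- Let $a\in\mathcal B\setminus\Phi(\mathcal B)$ and $|\Pi x|\le R$. Then $G$ acts as the identity before and after the jump, and (5.6) applies.
- Let $a\in\mathcal B\setminus\Phi(\mathcal B)$ and $|\Pi x|>R$. Then $\mathcal L_a(\chi F)=0$. The first order term in the Taylor expansion of $G$ is non-negative by (5.5). So
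$$\mathcal L_a\tilde F\ge-CN/R\ge-C(R/W)^\kappa\ge-C(|x|/W)^\kappa .$$

(iii) Take $w$ from Lemma 3.3(iii), and let $\chi(x)=1\{w'x\le|w|W\}$. Put
$$\tilde F=Ne^{-w'x}+\chi F,\qquad N=e^{2|w|W}(1+C\|F\|).$$
For $a\in\Psi(\mathcal B)$ we again have $\mathcal L_a\tilde F=\chi\,\mathcal L_aF$. For the other $a\in\mathcal B$, the term $\mathcal L_a(\chi F)$ is at least $-C\|F\|$, and it vanishes when $w'x>2|w|W$. Lemma 3.3(iii) then gives $\mathcal L_a\tilde F\ge1\{w'x\le2|w|W\}$, which implies (5.3). ∎

**Completion of the proof of Theorem 5.1.** Suppose the core of $\mathcal A_1$ is empty. A fixed number of reductions then leads from $\mathcal A_1$ to the empty set, for which $F=0$ is a certificate. Apply parts (ii) and (iii) of Lemma 5.2 in reverse order, using $[F]\le2\|F\|$. We obtain a certificate for $\mathcal A_1$ with $[F]\le e^{CW}$. By (5.4), $I\ge c\log(1/\varepsilon)$ for small $\varepsilon$.

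Now suppose $d<\infty$. Part (i) of the lemma gives a certificate $F_{d+1}$ for $\mathcal A_{d+1}$. Part (ii) then gives certificates $F_d,\dots,F_1$ for $\mathcal A_d,\dots,\mathcal A_1$. All of them are bounded by powers of $W$, so (5.4) gives $I\ge c\,\varepsilon^{-\beta}$ for some $\beta>0$.

Finally let $\kappa\ge d-3$. We claim that for $n=d,d-1,\dots,1$,
$$[F_{n+1}]\le CW^{d-n},\qquad\|F_{n+1}\|\le CW^{d-n+2}.\tag{5.7}$$
This holds for $n=d$. Given (5.7), we may take $N=CW^{d-n+1}$ in part (ii), and obtain
$$[F_n]\le CW^{d-n+1},\qquad\|F_n\|\le CW^{d-n+2+(d-n)/(\kappa+1)}.$$
For $n\ge2$ we have $d-n\le\kappa+1$, so (5.7) holds for $n-1$. At $n=1$ we obtain $[F_1]\le CW^d$. Then (5.4) gives $I\ge c\,\varepsilon^{-1/d}$ for small $\varepsilon$. ∎

### 5.3 All depths occur, and the moment condition is sharp

**Proposition 5.3** *The assembly cell of Section 2, with $d$ part types, is open and viable and has depth $d$. If $1\le\kappa<d-3$, it has $I_\kappa(\varepsilon)=O(\varepsilon^{-1/b})$ for some $b>d$.*

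**Proof.** Activities that draw items have no output, so the cell is open. Every part can be made and scrapped, so it is viable. Take $p_k=1/4$ for all buffers. Then $1/2-r(a)-p'v(a)$ is positive for scrapping and zero for all other activities. There is a mixture with drift $0$ that uses exactly those other activities. So $r^*=1/2$, and $\mathcal A_1$ consists of all operations and assemblies.

Let $s_n$ and $t_n$ be the sum and the difference of the two unit vectors of type $n$. Operation $n<d$ has drift $(s_n+s_{n+1}\pm t_{n+1})/2$, operation $d$ has drift $s_d$, and assembly $n$ has drift $-s_n$. Operation $n$ has a jump with a non-zero component along $t_n$. By induction on $n\le d$,
$$V_n=\operatorname{span}(s_n,\dots,s_d,\ t_{n+1},\dots,t_d),$$
and $\mathcal A_{n+1}$ consists of the operations numbered above $n$ and the assemblies numbered at least $n$. Thus $\mathcal A_d$ is balanced. The set $\mathcal A_{d+1}$ contains only assembly $d$, and is not balanced.

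Now let $\kappa<d-3$. Take a large integer $W$ and put $L=\lceil W^{1+(d-2)/(\kappa+1)}\rceil$. After each operation assemble all complete pairs, so that the number of parts held is $\sum_n|X_n|+O(1)$. The policy has two phases.

*Normal phase.* If $|X_2|=W$, begin an excursion. Otherwise find the least $l\ge3$ with $|X_l|\ge W$, and perform operation $l-1$ so as to reduce $|X_l|$. If there is no such $l$, perform operation $d$.

*Excursion.* Repeat operation 2, reducing $|X_3|$ whenever it is non-zero, until $|X_2|$ reaches $0$ or $L$. If it reaches $L$, return $X_2$ to $0$ by $L$ applications of operation 1, and then scrap the unmatched parts of type 1.

Under this policy $|X_l|\le W+1$ for all $l\ge3$. Let $\nu_n$ be the expected number of operations $n$ completed in normal phases by time $t$. Let $\nu$ be the expected number of excursions begun by then. Accounting for the expected changes in $X_l^2$ gives
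$$(2W-1)\nu_{l-1}\le2\nu_l+\nu\quad(3\le l\le d),\qquad W^2\nu\le\nu_2 .$$
Since $\nu_d\le t$, it follows that $\nu\le CW^{-d}t$.

During an excursion $|X_2|$ first moves as a simple random walk started at $W$. It visits each level at most $2W$ times on average, and reaches $L$ with probability $W/L$. So an excursion adds at most $CWL^{\kappa+1}$ to $E\int|Q|^\kappa$. The $\kappa$th power of the inventory is therefore at most
$$CW^\kappa+CW^{1-d}L^{\kappa+1}\le CW^\kappa .$$
An excursion that reaches $L$ scraps at most $\sqrt L$ parts on average. By (3.3), the loss of reward is at most $CW^{1-d}L^{-1/2}\le CW^{-b}$, where
$$b=d-\frac12+\frac{d-2}{2(\kappa+1)}>d.\qquad∎$$

## 6 Extension to general processing times

We now drop the exponential assumption. The processing times $\eta_j(1),\eta_j(2),\dots$ of activity $j$ are positive and i.i.d., with mean $1/\mu_j$ and finite variance. All the sequences of processing times and of outputs are independent. Drifts and viability are defined as before. Items in process are counted in their buffers until completion.

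### 6.1 The non-preemptive policy

Let $\mathcal B$ be viable and of product form. If idling is on the list of a machine, we treat it as an activity of duration 1. Whenever a machine becomes free, it starts an eligible activity $j$ from its list that maximizes $-g(Q(t)/W)'v_j$, and runs it to completion. By the choice of $D$, an eligible activity finds enough items that are not in process. Every list contains an activity that needs no items, because $\mathcal B$ is self-starting.

**Theorem 6.1** *Under these assumptions, for all large enough $W$,*
$$\limsup_{t\to\infty}\frac1t\int_0^tE|Q(s)|\,ds<\infty.\tag{6.1}$$

**Proof.** The buffer levels, the activities in progress and their residual times $\tau_i$ form a Markov process. Consider it over a window $(0,T]$, with $T\ge1$, starting from levels $x\in\operatorname{span}\mathcal B$. The constants $C$ below do not depend on $T$. Write $g=g(x/W)$. Let $a$ be the allocation which Lemma 4.2 gives for $q=x/W$, and let $j(i)$ be its activity on machine $i$.

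Let $\nu$ be one plus the number of applications started in the window. It is bounded by a constant plus a sum of renewal counts at time $T$, so $E\nu^2\le CT^2$. Throughout the window $|Q(s)-x|\le C\nu$.

If machine $i$ starts activity $j$ at time $s$, then
$$g'v_j\le g'v_{j(i)}+C|Q(s)-x|/W.\tag{6.2}$$
When $j(i)$ is eligible, this follows from the maximization and the Lipschitz property of the weights. When it is not, some buffer has fallen from at least $W/2$ to below $D\le W/4$, and (6.2) holds because the weights are bounded.

Order the applications by their starting times. Given all earlier ones, the next has $E[g'\xi]=(g'v_j)E[\eta]$, where $j$ is its activity. The applications started on machine $i$ in the window have total duration $T-\tau_i(0)+\tau_i(T)$. The sum of the jumps of all applications started in the window differs from $Q(T)-x$ by a bounded amount. Multiply (6.2) by the mean duration, sum, and use the Lipschitz bound on the gradient of $h$. This gives
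$$Eh(Q(T))-h(x)\le T\,g'v(a)+C_3\sum_iE|\tau_i(T)-\tau_i(0)|+C(1+T^2/W)$$
for a constant $C_3$.

Write $\tau_i(T)=\tau_i(0)-\min(\tau_i(0),T)+\zeta_i$. Here $\zeta_i\ge0$ is at most the longest processing time started in the window. By Wald's identity for the squared times, $E\zeta_i^2\le CT$. Put $U=h(Q)+(C_3+1)\sum_i\tau_i$. For $W\ge T^2$, Lemma 4.2 now yields
$$EU(T)-U(0)\le-\delta T\min(|x/W-z|,1)-\sum_i\min(\tau_i(0),T)+C\sqrt T.\tag{6.3}$$

Fix $T$ so large that the right side is at most $-1$ unless $|x/W-z|\le1$ and all $\tau_i(0)\le T$. On that exceptional set $U$ is bounded. Also $E(U(T)-U(0))^2$ is bounded over all initial states. Hence
$$EU(T)^2\le U(0)^2-2U(0)+B$$
for some finite $B$ depending on $T$ and $W$. Summing over successive windows gives $\limsup_n n^{-1}\sum_{m<n}EU(mT)\le B/2$. Together with (4.2) and the bound on movement within a window, this proves (6.1). ∎

**Note** Inequality (6.3) is a Foster drift condition for the full Markov state. To deduce positive Harris recurrence one must also check that bounded sets are petite. This depends on the distributions, and we do not claim it.

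### 6.2 Multiclass queueing networks

In a multiclass queueing network each buffer $j$, standard or virtual, has one activity, performed by a machine $i(j)$. A processed item moves to standard buffer $k$ with probability $P_{jk}$, and otherwise leaves. We assume that every item eventually leaves, and that every standard buffer can be reached from some infinite virtual buffer.

A non-empty set $\mathcal F$ of machines is required never to idle. We assume that each of them owns an infinite virtual buffer. The other machines may idle. A renewal arrival stream can be represented as a machine in $\mathcal F$ with a single activity.

Let $n_{lj}$ be the expected number of times that an item starting in buffer $l$ is processed by activity $j$. The *workload matrix* has a row for each machine $i$ and a column for each infinite virtual buffer $s$:
$$\Gamma_{is}=\sum_{j:\,i(j)=i}n_{sj}/\mu_j .$$
We assume there is a strictly positive fluid plan, that is, release rates $\alpha_s>0$ with
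$$(\Gamma\alpha)_i=1\quad(i\in\mathcal F),\qquad(\Gamma\alpha)_i<1\quad(i\notin\mathcal F).\tag{6.4}$$
The plan gives activity $j$ the fraction of time $u_j=\sum_s\alpha_sn_{sj}/\mu_j>0$. It gives the idling activity of a machine $i\notin\mathcal F$ the fraction $u_j=1-(\Gamma\alpha)_i>0$. Put
$$\sigma=\min\{|y'\Gamma|:\ |y|=1,\ y_i=0\text{ for }i\notin\mathcal F\}.$$
Thus $\sigma>0$ exactly when the rows of $\Gamma$ indexed by $\mathcal F$ are linearly independent.

**Theorem 6.2** *Consider a multiclass queueing network satisfying the assumptions above.*

*(i) If $\sigma>0$, the non-preemptive clipped maximum pressure policy, with $W$ large, never idles the machines of $\mathcal F$ and satisfies (6.1).*

*(ii) Suppose $\sigma=0$, and the processing times on $\mathcal F$ have positive variances. Then there is $c>0$ such that every non-anticipating policy that never idles $\mathcal F$ has*
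$$\liminf_{t\to\infty}P\big(|Q(t)|\ge c\sqrt t\,\big)\ge c .$$
*The policy may split processors and may preempt and resume, provided each activity has at most one application in progress.*

*(iii) Suppose processing times are exponential, policies are as in Section 3.1, and $0<\sigma\le\sigma_0$. Then the least mean inventory among policies that never idle $\mathcal F$ lies between $c/\sigma$ and $C/\sigma$. The positive constants $\sigma_0,c,C$ depend only on the layout, on $P$, and on positive lower and upper bounds for the $\mu_j$ and $u_j$.*

**Proof.** Following one item until it leaves gives
$$\sum_jn_{sj}v_j/\mu_j=0\quad(s\text{ virtual}),\qquad\sum_jn_{kj}v_j/\mu_j=-e_k\quad(k\text{ standard}),\tag{6.5}$$
where $e_k$ is a unit vector. In particular $\sum_ju_jv_j=0$. Let $\mathcal B$ be the product form set of all allocations that do not idle $\mathcal F$.

(i) Each machine has an activity that needs no items. So any one activity can be completed to an allocation that draws from no further buffer. Since all buffers are reachable, $\mathcal B$ is self-starting.

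To prove controllability, take $p\in\mathbb R^K$ and put
$$y_i=\max_{j:\,i(j)=i}p'v_j,\qquad \Delta_j=y_{i(j)}-p'v_j\ge0,\qquad H=\max_{a\in\mathcal B}p'v(a).$$
Then $H=\sum_iy_i=\sum_ju_j\Delta_j$, so every $\Delta_j\le CH$. Applied to the idling activities, this gives $0\le y_i\le CH$ for $i\notin\mathcal F$.

The first identity in (6.5) gives $(y'\Gamma)_s=\sum_jn_{sj}\Delta_j/\mu_j$. Hence $|y'\Gamma|\le CH$, and so $|y|\le CH/\sigma$. The second identity gives $p_k=-\sum_jn_{kj}(y_{i(j)}-\Delta_j)/\mu_j$, and so $|p|\le CH/\sigma$. We have shown that
$$\max_{a\in\mathcal B}p'v(a)\ge c\sigma|p|\qquad\text{for all }p.\tag{6.6}$$
Thus the drifts of mixtures cover the ball of radius $c\sigma$ about $0$ in $\mathbb R^K$. So $\mathcal B$ is viable, and Theorem 6.1 applies.

For the other two parts, let $y$ attain the minimum that defines $\sigma$, and put
$$p_k=-\sum_jn_{kj}\,y_{i(j)}/\mu_j .$$
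Conditioning on the first step of an item gives
$$p'v_j=y_{i(j)}\quad(j\text{ standard or idling}),\qquad p'v_s=y_{i(s)}-\mu_s(y'\Gamma)_s\quad(s\text{ virtual}).\tag{6.7}$$
By (6.4) we also have $\sum_iy_i=y'\Gamma\alpha$.

(ii) Here $y'\Gamma=0$, so $\sum_iy_i=0$. To an application of activity $j$ with duration $\eta$ and jump $\xi$, attach the value $p'\xi-y_{i(j)}\eta$. By (6.7) it has mean zero. Taken in the order in which the applications start, these values are martingale differences. Let $M(t)$ be their sum, and $S(t)^2$ the sum of their squares, over the applications started by time $t$. The number of these applications is a stopping time with mean $O(t)$. Hence $EM(t)^2\le Ct$ for $t\ge1$.

Machines with $y_i\ne0$ never idle. On each of them the started durations add up to $t$ plus the residual times. Since $\sum_iy_i=0$, the terms in $t$ cancel. So $|M(t)-p'Q(t)|$ is at most a constant times one plus the longest duration started by time $t$. By finite variance this is $o(\sqrt t)$ almost surely.

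Fix a machine with $y_i\ne0$. By time $t$ it has given at least a fixed fraction of $t$ to one of its activities. The values attached to each of its activities have positive variance. By the strong law, $\liminf_tS(t)^2/t\ge c$ almost surely.

We use Burkholder's inequality [4]: a martingale $(f_n)$ with square function $S$ satisfies $\lambda P(S>\lambda)\le3\sup_nE|f_n|$ for all $\lambda>0$. Applied to our stopped martingale, it gives $E|M(t)|\ge c\sqrt t$ for large $t$. The Paley–Zygmund inequality and the bound on $EM(t)^2$ then give $P(|M(t)|\ge c\sqrt t)\ge c$, with a smaller $c$. This proves (ii).

(iii) By (6.6) we may take $\delta_0=c\sigma$ in Lemma 4.2, with $z=\mathbf 1$. The number $\theta$ is bounded below independently of $\sigma$. Apply Lemma 4.3 with $\rho=1$, $\gamma=c\sigma$ and $W=C/\sigma$. Jensen's inequality gives
$$\limsup_tEh(Q(t))\le W/2+\lambda^{-1}\log4\le C/\sigma,$$
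and (4.2) gives the upper bound.

For the lower bound, (6.7) shows that $|p'v(a)|\le C\sigma$ for all $a\in\mathcal B$. Some machine has $|y_i|\ge c$. When $\sigma$ is small, all its activities have $|p'v_j|\ge c/2$. Hence $\sum_{j\in a}\mu_jE(p'\xi_j)^2\ge c$ for all $a\in\mathcal B$.

Given a policy with finite mean inventory $I$, take $W=2I+1$ and $f(x)=(W^2+(p'x)^2)^{1/2}$. Then
$$\mathcal L_af(x)\ge-C\sigma+(c/W)\,1\{|x|\le W\}.$$
A steady state gives probability at least $1/2$ to $|x|\le W$. So (3.1) yields $W\ge c/\sigma$, and hence $I\ge c/\sigma$ for small $\sigma$. ∎

Part (iii) shows that at full utilization $\sigma$ plays the role which $1-\rho$ plays in an ordinary queue.

The condition $\sigma>0$ holds for almost all processing rates. To see this, choose one infinite virtual buffer $s(i)$ on each machine $i\in\mathcal F$. In the corresponding square submatrix of $\Gamma$, the parameter $1/\mu_{s(i)}$ occurs only in the $i$th diagonal entry. The determinant is therefore a non-zero polynomial in the mean processing times. So, outside a set of rates of measure zero, every network of this subsection that has a fluid plan (6.4) can keep its bottlenecks working at all times, with finite long run average queues.
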